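\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\K{\mathcal{K}}
\def\Supp{\mathcal{S}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Local Linear Rate of ADMM\\ for Isotropic TV Norm Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gil Torres, Jacobs and Zhang on the local linear rate of ADMM for isotropic total variation (TV) compressed sensing. Near an interior fixed point, the shrinkage operator is exactly a convex combination of a linear projection and a shrinkage operator with a larger threshold. In the equivalent Douglas--Rachford iteration, the first part contracts the error and the second does not expand it. The resulting rate is smaller than the original one, and it is below one for every step size.
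\end{abstract}

\section{Introduction}

\subsection{The Isotropic TV Norm Compressed Sensing Problem}

Let $G=\Z_{N_1}\times\cdots\times\Z_{N_d}$ be a periodic grid with $N$ points. Let $u_*\in\R^G$ be a nonconstant image whose discrete Fourier transform is known on a set $\Omega\subset G$ of $m<N$ frequencies, with $0\in\Omega$. Write $Au=\hat u|_\Omega$ for $u\in\R^G$, and $b=Au_*$. TV norm compressed sensing \cite{CRT} reconstructs $u_*$ by solving
\begin{equation}\label{eq:tvcs}
 \min_{u\in\R^G} f(\K u)\quad\text{subject to}\quad Au=b,
 \qquad\quad f(v)=\|v\|_{1,2}=\sum_{j\in G}\|v_j\|.
\end{equation}
Here $\K$ is the forward difference gradient, with values in the space $Y=(\R^d)^G$ of vector fields $v=(v_j)_{j\in G}$. Throughout, $\|\cdot\|$ is the Euclidean norm.

\subsection{ADMM and Douglas--Rachford Splitting}

With step size $\gamma=1/\tau>0$, the alternating direction method of multipliers (ADMM) for \eqref{eq:tvcs} reads
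\begin{equation}\label{eq:admm}
\begin{aligned}
 x_{k+1}&=\argmin_{x:\,Ax=b}\ \langle \K x,z_k\rangle+\tfrac{\gamma}{2}\|\K x-y_k\|^2,\\
 y_{k+1}&=\argmin_{y}\ f(y)-\langle y,z_k\rangle+\tfrac{\gamma}{2}\|y-\K x_{k+1}\|^2,\\
 z_{k+1}&=z_k-\gamma(y_{k+1}-\K x_{k+1}).
\end{aligned}
\end{equation}
Put $v_*=\K u_*$ and $L=\K(\ker A)$. In the variable $v=\K u$, problem \eqref{eq:tvcs} becomes
\begin{equation}\label{eq:grad}
 \min_{v\in V}f(v),\qquad V=v_*+L.
\end{equation}
Let $\Pi$ be the Euclidean projection onto $V$. The proximal operator of $\tau f$ is the shrinkage
\begin{equation}\label{eq:shrink}
 S_\tau(q)_j=\begin{cases}0,&\|q_j\|\le\tau,\\ q_j-\tau\,q_j/\|q_j\|,&\|q_j\|\ge\tau.\end{cases}
\end{equation}
Douglas--Rachford splitting (DRS) for \eqref{eq:grad} is the iteration
\begin{equation}\label{eq:drs}
 q_{k+1}=H_\tau(q_k),\qquad H_\tau(q)=\Pi\big(2S_\tau(q)-q\big)+q-S_\tau(q).
\end{equation}
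This is ADMM written in the variable $q_k=y_k+\tau z_k$; see Section~\ref{sec:equiv}. From any starting point, $q_k$ converges to a fixed point $q_*$ of $H_\tau$ \cite{LM,EB}.

\subsection{The Main Result: A Local Linear Rate for Every Step Size}

The support of $v_*$, the space of fields with that support, and the smallest jump of the image are denoted by
\[
 \Supp=\{j:(v_*)_j\neq0\},\qquad
 T=\{v\in Y: v_j=0\text{ for all }j\notin\Supp\},\qquad
 \mu=\min_{j\in\Supp}\|(v_*)_j\|.
\]
In the notation of \cite{GJZ}, $T$ is the kernel of $\widetilde B$. The hypotheses below are taken from that paper.

\begin{assumption}\label{as}
Fix $s>0$ and let $n=|\Supp|$. The set $\Omega$ is uniformly distributed among the sets of $m$ frequencies containing $0$, and $m\ge C_s^{-1}n\log N$ for a constant $C_s$.
\end{assumption}

\begin{theorem}[Exact recovery, see \cite{CRT}]\label{thm:rec}
There is a constant $0<C_s\le 1/(s+1)$, depending only on $s$ and $d$, such that under Assumption~\ref{as}, with probability $1-O(N^{-s})$, the field $v_*$ is the only minimizer of \eqref{eq:grad}.
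\end{theorem}

This background fact does not involve the algorithm. It is also the starting point of \cite{GJZ}, where it is quoted with $C_s\approx1/(23(s+1))$. From now on $C_s$ is \emph{any} constant for which Theorem~\ref{thm:rec} holds, so we ask for no more samples than \cite{GJZ} does. Since \cite{CRT} writes out the proof only for $d=1$, Appendix~\ref{app} derives the theorem for all $d$ from a published result on scalar basis pursuit.

\begin{definition}
A fixed point $q_*$ of $H_\tau$ is \emph{interior} if $\|(q_*)_j\|<\tau$ for $j\notin\Supp$ and $\|(q_*)_j\|>\tau$ for $j\in\Supp$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\theta_1$ be the smallest principal angle between $L$ and $T$. Under Assumption~\ref{as}, with probability $1-O(N^{-s})$, the angle $\theta_1$ is nonzero and the following holds for all $\tau>0$. If the iterates \eqref{eq:drs} converge to an interior fixed point $q_*$, then for each $\sigma\in(\tau,\tau+\mu)$ there is an integer $K$ such that
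\begin{equation}\label{eq:new}
 \|q_{k+1}-q_*\|\le\Big[\cos\theta_1+\frac{\tau}{\sigma}\,(1-\cos\theta_1)\Big]\,\|q_k-q_*\|,\qquad k\ge K.
\end{equation}
In particular, there is an integer $K$ such that
\begin{equation}\label{eq:old}
 \|q_k-q_*\|\le\Big[\cos\theta_1+\max_{j\in\Supp}\frac{2\tau}{\|(v_*)_j\|}\Big]^{k-K}\|q_K-q_*\|,\qquad k\ge K.
\end{equation}
\end{theorem}

Estimate \eqref{eq:old} is the main theorem of Gil Torres, Jacobs and Zhang \cite[Theorem 1.2]{GJZ}. Its factor is below one only if $\tau<\mu(1-\cos\theta_1)/2$. The factor in \eqref{eq:new} is always below one.

\subsection{Related Work, Contributions and Outline}

Demanet and Zhang \cite{DZ} expressed the eventual rate of DRS for basis pursuit as the cosine of a principal angle. Bauschke, Bello Cruz, Nghia, Phan and Wang \cite{BBNPW} found the exact rate for two subspaces of a Hilbert space. Local linear convergence is known far more generally, for example through partial smoothness \cite{LFP} or metric subregularity \cite{ACL,DLY}. For non-polyhedral functions such as $f$ with $d\ge2$, those rates are given in terms of a spectral radius or a regularity constant, and not in terms of $\theta_1$ and $\mu$.

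The closest work is \cite{GJZ}, which contains the only earlier proof of \eqref{eq:old} that we know. That proof computes $\Pi$ in Fourier variables and describes all fixed points. It then writes $H_\tau$ as an affine map plus a term involving $q_j/\|q_j\|$. The linear part is put in block form by singular value decompositions, and the remaining term is bounded by a Lipschitz estimate. Unique and non-unique fixed points are treated separately.

Our contribution is to replace this perturbation argument with the exact identity of Lemma~\ref{lem:split}. After that, all we need to know about the nonlinear term is that it is a proximal operator. We use no Lipschitz estimate for $q_j/\|q_j\|$, no linearization, no matrix decomposition, no formula for $\Pi$ and no case distinction. The other ingredients are known, and we give short direct proofs of them. Lemma~\ref{lem:trans} is obtained in \cite{GJZ} from a random matrix estimate of \cite{CRT} (see also \cite{Tropp}). Only the rank matters here, so a coupon collector argument is enough. Lemma~\ref{lem:angle} is a special case of \cite[Theorem 4.1]{BBNPW} and starts from the same orthogonal splitting. The fact that the error eventually lies in $L+T$ is used in \cite{DZ,GJZ}.

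Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and then extends it to relaxed and regularized iterations. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Basic Facts}

Let $P$ and $Q$ be the orthogonal projections onto $L$ and $T$, and put $P^\perp=I-P$ and $Q^\perp=I-Q$. By definition, $\cos\theta_1$ is the maximum of $\langle x,y\rangle$ over $x\in L$ and $y\in T$ of norm at most one. Thus $\theta_1>0$ exactly when $L\cap T=\{0\}$, and
\begin{equation}\label{eq:cos}
 \|Qx\|\le\cos\theta_1\,\|x\|\quad(x\in L),\qquad \|Py\|\le\cos\theta_1\,\|y\|\quad(y\in T).
\end{equation}
For every $\sigma>0$, the optimality condition for the proximal operator is $q-S_\sigma(q)\in\sigma\,\partial f(S_\sigma(q))$. Since $\partial f$ is monotone, $S_\sigma$ is firmly nonexpansive: if $e=q-q'$ and $a=S_\sigma(q)-S_\sigma(q')$, then $\langle a,e-a\rangle\ge0$, or equivalently
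\begin{equation}\label{eq:firm}
 \|a\|^2+\|e-a\|^2\le\|e\|^2.
\end{equation}

\subsection{The Observed Fourier Frequencies}

We use the unitary transform $\hat u(\ell)=N^{-1/2}\sum_{j\in G}u_j\exp(-2\pi\mathrm{i}\sum_i j_i\ell_i/N_i)$. A periodic difference is a Fourier multiplier. Therefore
\begin{equation}\label{eq:comp}
 \text{each of the $d$ scalar components of a field in $L$ belongs to $\ker A$.}
\end{equation}
To generate $\Omega$, let $\xi_1=0$, draw $\xi_2,\xi_3,\dots$ independently and uniformly from $G$, and keep the first $m$ distinct values. By symmetry this set has the law in Assumption~\ref{as}, and
\begin{equation}\label{eq:couple}
 \{\xi_1,\dots,\xi_m\}\subset\Omega.
\end{equation}
Nothing else about $\Omega$ is used. So the proofs also cover a uniformly random set of size $m$ to which $0$ is added afterwards.

\subsection{The Equivalence Between ADMM and DRS}\label{sec:equiv}

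The equivalence is classical \cite{Gabay,EB} and quick to check here. Completing the squares in \eqref{eq:admm} gives $\K x_{k+1}=\Pi(y_k-\tau z_k)$ and $y_{k+1}=S_\tau(\K x_{k+1}+\tau z_k)$. With $q_k=y_k+\tau z_k$, the last line of \eqref{eq:admm} says that $q_{k+1}=\K x_{k+1}+\tau z_k$. For $k\ge1$ we thus have $y_k=S_\tau(q_k)$ and $q_{k+1}=\Pi(2y_k-q_k)+q_k-y_k$, which is \eqref{eq:drs}.

\section{The Explicit Local Linear Rate}\label{sec:main}

\subsection{The Shrinkage Operator as a Convex Combination}

\begin{lemma}\label{lem:split}
Let $\sigma>\tau$ and $\delta=\tau/\sigma$. If $\|q_j\|\le\tau$ for $j\notin\Supp$ and $\|q_j\|\ge\sigma$ for $j\in\Supp$, then
\[
 S_\tau(q)=(1-\delta)\,Qq+\delta\,S_\sigma(q).
\]
\end{lemma}

\begin{proof}
At an index $j\notin\Supp$ all three terms vanish. At an index $j\in\Supp$ the right side is
\[
 (1-\delta)q_j+\delta\Big(q_j-\sigma\frac{q_j}{\|q_j\|}\Big)=q_j-\tau\frac{q_j}{\|q_j\|}.\qedhere
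\]
\end{proof}

\subsection{The Two Subspaces}

\begin{lemma}\label{lem:trans}
If $m\ge(s+1)\,n\log N$, then $L\cap T=\{0\}$ with probability at least $1-N^{-s}$.
\end{lemma}

\begin{proof}
Let $W_t$ be the space of $w\in\C^G$ supported in $\Supp$ with $\hat w(\xi_1)=\dots=\hat w(\xi_t)=0$. Then $\dim W_1=n-1$. By \eqref{eq:comp} and \eqref{eq:couple}, the components of a field in $L\cap T$ lie in $W_m$. So it is enough to bound the probability that $W_m\ne\{0\}$.

Given $W_t$, take an orthonormal basis $w_1,\dots,w_r$ of it. The functional $w\mapsto\hat w(\ell)$ on $W_t$ has squared norm $p(\ell)=\sum_i|\hat w_i(\ell)|^2$. The Cauchy--Schwarz inequality on $\Supp$ gives $p(\ell)\le n/N$, and Parseval's identity gives $\sum_\ell p(\ell)=r$. Hence the functional is nonzero for at least $Nr/n$ frequencies, and $\xi_{t+1}$ lowers the dimension with probability at least $r/n$. This shows that $\mathbb E\dim W_{t+1}\le(1-1/n)\,\mathbb E\dim W_t$. Consequently
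\[
 \mathbb P\big(W_m\ne\{0\}\big)\le\mathbb E\dim W_m\le n(1-1/n)^m\le N\exp(-m/n)\le N^{-s}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:angle}
If $e\in L+T$, then $\|PQe+P^\perp Q^\perp e\|\le\cos\theta_1\,\|e\|$.
\end{lemma}

\begin{proof}
Put $y=Q^\perp e$. Since $e\in L+T$, we have $y=Q^\perp x$ for some $x\in L$. By \eqref{eq:cos}, $\sin\theta_1\|x\|\le\|y\|$. Also $\|y\|^2=\langle y,x\rangle=\langle Py,x\rangle$, so
\[
 \sin\theta_1\,\|y\|^2\le\|Py\|\,\sin\theta_1\|x\|\le\|Py\|\,\|y\|.
\]
Thus $\|Py\|\ge\sin\theta_1\|y\|$, that is, $\|P^\perp y\|\le\cos\theta_1\|y\|$. Using \eqref{eq:cos} once more,
\[
 \|PQe+P^\perp y\|^2=\|PQe\|^2+\|P^\perp y\|^2\le\cos^2\theta_1\big(\|Qe\|^2+\|y\|^2\big)=\cos^2\theta_1\,\|e\|^2.\qedhere
\]
\end{proof}

\subsection{The Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:rec} and Lemma~\ref{lem:trans}, with probability $1-O(N^{-s})$ the only minimizer of \eqref{eq:grad} is $v_*$, and $\theta_1>0$. The rest of the proof is deterministic. Fix $\sigma\in(\tau,\tau+\mu)$ and let $\delta=\tau/\sigma$.

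\smallskip
\emph{Step 1: Lemma~\ref{lem:split} applies near $q_*$.}
Let $v=S_\tau(q_*)$. The fixed point equation is $\Pi(2v-q_*)=v$. So $v\in V$, and the subgradient $(q_*-v)/\tau\in\partial f(v)$ is orthogonal to $L$. Hence $v$ minimizes $f$ on $V$, and $v=v_*$. By \eqref{eq:shrink}, $\|(q_*)_j\|=\tau+\|(v_*)_j\|>\sigma$ for $j\in\Supp$. Since $q_*$ is interior, $\|(q_*)_j\|<\tau$ for $j\notin\Supp$. These inequalities are strict, so there is a $K$ such that they also hold for every $q_k$ with $k\ge K$.

\smallskip
\emph{Step 2: the error lies in $L+T$.}
For $k\ge K$ we have $S_\tau(q_k)\in T$. The range of $\Pi$ is $v_*+L\subset L+T$. By \eqref{eq:drs}, $q_{k+1}-q_k\in L+T$ for all $k\ge K$. Summing these increments from $k$ to infinity gives $q_k-q_*\in L+T$.

\smallskip
\emph{Step 3: contraction.}
Fix $k\ge K$, and put $e=q_k-q_*$ and $a=S_\tau(q_k)-S_\tau(q_*)$. The linear part of $\Pi$ is $P$, so \eqref{eq:drs} gives
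\begin{equation}\label{eq:err}
 q_{k+1}-q_*=P(2a-e)+e-a=Pa+P^\perp(e-a).
\end{equation}
By Lemma~\ref{lem:split}, $a=(1-\delta)Qe+\delta a'$ with $a'=S_\sigma(q_k)-S_\sigma(q_*)$. Therefore
\[
 q_{k+1}-q_*=(1-\delta)\big[PQe+P^\perp Q^\perp e\big]+\delta\big[Pa'+P^\perp(e-a')\big].
\]
The first bracket has norm at most $\cos\theta_1\|e\|$ by Step 2 and Lemma~\ref{lem:angle}. The second is a sum of two orthogonal vectors, so by \eqref{eq:firm} its squared norm is at most $\|a'\|^2+\|e-a'\|^2\le\|e\|^2$. Hence
\[
 \|q_{k+1}-q_*\|\le\big[(1-\delta)\cos\theta_1+\delta\big]\,\|e\|,
\]
which is \eqref{eq:new}. For $\sigma=\tau+\mu/2$ we have $\delta<2\tau/\mu$, and iterating gives \eqref{eq:old}.
\end{proof}

\begin{remark}
If $d=1$, then $q_j/|q_j|$ is constant near $q_*$ for each $j\in\Supp$. So $a=Qe$ for large $k$, and \eqref{eq:err} and Lemma~\ref{lem:angle} give the rate $\cos\theta_1$, as in \cite{DZ,GJZ}.
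\end{remark}

\subsection{Extensions: Relaxation and Regularization}

This subsection is not needed for Theorem~\ref{thm:main}. Replace $f$ in \eqref{eq:grad} by $f+\frac1{2\alpha}\|\cdot\|^2$, where $\alpha\in(0,\infty]$. The proximal operator becomes $\kappa S_\tau$ with $\kappa=(1+\tau/\alpha)^{-1}$. DRS with relaxation parameter $\lambda\in(0,2)$ is then
\begin{equation}\label{eq:gdrs}
 q_{k+1}=q_k+\lambda\big[\Pi\big(2\kappa S_\tau(q_k)-q_k\big)-\kappa S_\tau(q_k)\big].
\end{equation}

\begin{theorem}\label{thm:gen}
Let the iterates \eqref{eq:gdrs} converge to $q_*$, and define $\Supp$, $T$, $\mu$ and $\theta_1$ from the field $v=\kappa S_\tau(q_*)$ in place of $v_*$. Suppose that $v\ne0$, that $q_*$ is interior and that $\theta_1>0$. Put
\[
 c_\lambda=\sqrt{(1-\lambda)^2+\lambda(2-\lambda)\cos^2\theta_1}<1 .
\]
Then for each $\sigma\in(\tau,\tau+\mu)$ and all large $k$,
\[
 \|q_{k+1}-q_*\|\le\big[1-\kappa(1-\tau/\sigma)(1-c_\lambda)\big]\,\|q_k-q_*\|.
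\]
\end{theorem}

\begin{proof}
The fixed point equation gives $v\in V$, so $V\subset L+T$. For $j\in\Supp$ we have $\|(q_*)_j\|=\tau+\|v_j\|/\kappa>\sigma$. Thus the conclusions of Steps 1 and 2 still hold. Keep the notation $e$, $a'$, $\delta$ of Step 3, and set
\[
 \Phi(w)=Pw+P^\perp(e-w),\qquad \Phi_\lambda(w)=(1-\lambda)e+\lambda\Phi(w).
\]
The map $\Phi_\lambda$ is affine, so Lemma~\ref{lem:split} gives
\[
 q_{k+1}-q_*=\kappa(1-\delta)\,\Phi_\lambda(Qe)+\kappa\delta\,\Phi_\lambda(a')+(1-\kappa)\,\Phi_\lambda(0).
\]
Since $e-\Phi(w)=P(e-w)+P^\perp w$, we have $\langle\Phi(w),e-\Phi(w)\rangle=\langle w,e-w\rangle$. For $w=a'$ and $w=0$ this is nonnegative, so $\|2\Phi(w)-e\|\le\|e\|$. Then $\Phi_\lambda(w)=(1-\frac\lambda2)e+\frac\lambda2(2\Phi(w)-e)$ has norm at most $\|e\|$. For $w=Qe$ the inner product is zero, so by Lemma~\ref{lem:angle}
\[
 \|\Phi_\lambda(Qe)\|^2=(1-\lambda)^2\|e\|^2+\lambda(2-\lambda)\|\Phi(Qe)\|^2\le c_\lambda^2\|e\|^2.
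\]
The triangle inequality finishes the proof.
\end{proof}

For $\alpha=\infty$, we have $v=v_*$ and $\theta_1>0$ on the event used for Theorem~\ref{thm:main}. Since $1-c_\lambda\le\lambda$, the choice $\sigma=\tau+\mu/2$ gives a factor of at most $c_\lambda+2\lambda\tau/\mu$. This is the bound for generalized ADMM in \cite{GJZ}. For finite $\alpha$, that paper leaves a local rate as future work.

\section{Concluding Remarks}\label{sec:end}

The local rate of ADMM for isotropic TV norm compressed sensing follows from comparing two shrinkage thresholds. The comparison shows that the curvature of the isotropic norm reduces the gap $1-\cos\theta_1$ of the polyhedral case by a factor no worse than $\mu/(\mu+\tau)$ asymptotically, whatever the step size. We do not claim that this is sharp. In particular, Theorem~\ref{thm:gen} does not explain the speed-up from regularization seen in the experiments of \cite{GJZ}. As in that paper, boundary fixed points are not treated and no bound on $K$ is given.

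\appendix
\section{Derivation of Exact Recovery in Any Dimension}\label{app}

We derive Theorem~\ref{thm:rec} from the following theorem of Rauhut \cite{Rauhut}. It is stated for this sampling model in \cite[Theorem 2.1]{KR}, and we need it only for one fixed vector at a time.

\begin{quote}
\emph{There is an absolute constant $C\ge1$ with the following property. Let $p\ge2$ and $\Gamma\subset\Z_p^d$, and let $x\in\C^\Gamma$ have $n$ nonzero entries. Draw $\zeta_1,\dots,\zeta_M$ independently and uniformly from $\Z_p^d$, where $M\ge Cn\log(|\Gamma|/\varepsilon)$. Then, with probability at least $1-\varepsilon$, $x$ is the only minimizer of the $\ell^1$ norm among the vectors in $\C^\Gamma$ with the same $M$ samples $\sum_{j\in\Gamma}x_j\exp(2\pi\mathrm{i}\,j\cdot\zeta_t/p)$.}
\end{quote}

It applies to the Fourier transform on $G$: take $p=N$ and embed $G$ in $\Z_N^d$ by $j\mapsto(j_iN/N_i)_{i}$. We pass from scalars to vector fields by averaging over directions, a device used for null space properties by Lai and Liu \cite{LL}; see also \cite{FG}.

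\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Take $C_s^{-1}=2C(s+d+1)$ and $\varepsilon=N^{-s-d}$. Then $m-1\ge Cn\log(N/\varepsilon)$ and $n<m<N$. Call $x\in\R^G$ \emph{recoverable} if $\|x+h\|_1>\|x\|_1$ for all nonzero $h\in\ker A$. By convexity it suffices to test small $h$, for which
\[
 \|x+h\|_1-\|x\|_1=\sum_{x_j\ne0}\sgn(x_j)h_j+\sum_{x_j=0}|h_j|.
\]
So recoverability depends only on the sign pattern of $x$. By \eqref{eq:couple} and Rauhut's theorem, a fixed pattern with support $\Supp$ fails to be recoverable with probability at most $\varepsilon$.

For $\omega\in\R^d$ and $v\in Y$, put $v^\omega=(\langle\omega,v_j\rangle)_{j\in G}$. The $n$ hyperplanes $(v_*)_j^\perp$, $j\in\Supp$, cut $\R^d$ into at most $\sum_{i\le d}\binom ni\le(n+1)^d\le N^d$ open cells. On each cell, $v_*^\omega$ has a constant sign pattern with support $\Supp$. By the union bound, with probability at least $1-N^{-s}$, the vector $v_*^\omega$ is recoverable for almost every $\omega$.

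On this event, let $z\in L$ be nonzero. By \eqref{eq:comp}, $z^\omega\in\ker A$, and $z^\omega\ne0$ for almost every $\omega$. Hence $\|(v_*+z)^\omega\|_1>\|v_*^\omega\|_1$ almost everywhere. For a standard Gaussian $\omega$ we have $\mathbb E\|v^\omega\|_1=\sqrt{2/\pi}\,f(v)$. Taking expectations in $\omega$ gives $f(v_*+z)>f(v_*)$.
\end{proof}

\end{document}
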